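# On the Exact Order of Consistency of the Optimal Kernel Estimator of a Probability Density

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a density $p\in L_2(\mathbb R^s)$, and let $I_n^*$ be the least mean integral square error of a kernel estimator of $p$. Suppose that $p$ is a finite sum of functions $Ae^{-Q}$, where $A$ and $Q$ are semialgebraic and $\operatorname{Re}Q\ge0$. We prove, in every dimension and with no further condition on the characteristic function, that

$$I_n^*\sim C\,n^{-a}(\ln n)^b(\ln\ln n)^c,$$

where $C>0$, $a$ and $b$ are rational, and $c$ is an integer. For all holonomic densities in $L_2$ the same holds up to bounded factors, with real $a$ and $b$. For semialgebraic densities in $L_2$ the order of consistency is never better than $n/\ln^s n$, and it equals $n/\ln^s n$ whenever the characteristic function has an exponential bound.

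## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors with a common density $p\in L_2(\mathbb R^s)$ and characteristic function $f$. A kernel $p_n\in L_2$ with Fourier transform $k_n$ defines the estimator

$$\hat p_n(x)=\frac1n\sum_{j=1}^n p_n(x-X_j).$$

By [1], its mean integral square error is

$$I_n=\frac1{(2\pi)^s}\int\Big\{\frac1n|k_n|^2(1-|f|^2)+|f|^2|1-k_n|^2\Big\}dt, \tag{1}$$

and the minimum over all kernels is

$$I_n^*=\frac1{(2\pi)^s}\int\frac{|f|^2(1-|f|^2)}{1+(n-1)|f|^2}\,dt. \tag{2}$$

In the terminology of Parzen [2], the optimal estimator is *integrally consistent of order* $\varphi(n)$ if $\varphi(n)I_n^*$ has a finite positive limit.

For $s=1$ the order was found in [1] and [3] when $f$ decreases algebraically or exponentially. For algebraic decrease in several variables see [4]. Mirzachmedov and Chashimov [5] obtained the order $n/\ln^2n$ for $s=2$ from an exponential bound on $|f|$ and a second condition intended to keep $|f|$ near that bound. They also treated two Cauchy densities and the normal density directly. The oracle inequalities of [6], [7], [8] compare data-driven estimators with ideal ones, and do not describe the ideal error of a given density.

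These determinations of the order start from a prescribed shape of $|f|$. A density, however, is usually given by a formula for $p$. In several dimensions its characteristic function may oscillate, and may decrease exponentially in some regions and algebraically in others. It is then unclear whether an order of consistency exists at all. We show that it exists for the whole class described in the abstract, and we find its form.

The closest general result known to us is [9]. It describes Fourier transforms of subanalytic functions as one variable tends to infinity, whereas (2) requires control in all variables together. Averages of such transforms are estimated in [10] for polyhedra and in [11] for polynomial phases. Reading powers and logarithms from a resolution of singularities is a classical idea [12]. We apply it to the differential equations satisfied by $f$. The main difficulty is to exclude cancellation among the resulting terms.

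## 2. ASYMPTOTIC BEHAVIOUR OF $I_n^*$

A complex function is *semialgebraic* if its graph is a finite union of sets given by real polynomial equations and inequalities. It need not be continuous.

**Definition.** A density $p$ is *elementary* if it is a finite sum of functions $Ae^{-Q}$ with semialgebraic $A,Q$ and $\operatorname{Re}Q\ge0$. It is *holonomic* (see [13]) if the distributions $x^\alpha\partial^\beta p$, $|\alpha|+|\beta|\le N$, span a space of dimension $O(N^s)$.

The normal and Cauchy densities are elementary, as are the Student, gamma, Dirichlet and Wishart densities with rational shape parameters. So are uniform densities on semialgebraic sets. The class is closed under finite mixtures and under truncation to semialgebraic sets.

**Theorem 1.** *Let $p\in L_2(\mathbb R^s)$ be an elementary density. There are rational numbers $0<a\le1$, $b\ge0$ and an integer $c\ge0$, with $c=0$ if $a<1$, such that*

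$$\frac{n^a}{(\ln n)^b(\ln\ln n)^c}\,I_n^* \tag{3}$$

*has a finite positive limit.*

**Theorem 2.** *Let $p\in L_2(\mathbb R^s)$ be a holonomic density. There are real numbers $0<a\le1$, $b\ge0$ and an integer $c\ge0$, with $c=0$ if $a<1$, such that (3) stays between two positive constants for large $n$. If $a=1$, then $b$ is rational and (3) converges.*

The proofs use four known results and eight lemmas. "Subanalytic" always means globally subanalytic. For $z$ in the cube $\square=(0,1)^s$ we write

$$[z]=z_1\cdots z_s,\qquad |\ln z|=\sum_j|\ln z_j|,\qquad \frac{dz}z=\prod_j\frac{dz_j}{z_j}.$$

A function on $\square$ is called *analytic* if it extends analytically to a neighbourhood of the closed cube, and a *unit* if it also has no zero on the closed cube. The constants $C$ and $M$ may change from line to line.

**(A) Normal form** (Kedlaya [14], Mochizuki [15]; for the sectorial form see [16], Chapters 11–12). Let $dY=\Omega Y$ be an integrable linear system on $\mathbb C^s$ with rational coefficients. Some Zariski open set on which $\Omega$ is regular has a smooth projective compactification with the following property. Near each point the boundary is $\zeta_1\cdots\zeta_r=0$ in suitable coordinates. Put $\zeta_j=w_j^k$ for $j\le r$, with a suitable $k$, and $\zeta_j=w_j$ otherwise. Then each direction $(\arg w_1,\dots,\arg w_r)$ lies in an open polysector on which there is a fundamental matrix

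$$H(w)\bigoplus_l e^{\varphi_l(w)}w_1^{\Lambda_{l1}}\cdots w_r^{\Lambda_{lr}}. \tag{4}$$

The $\varphi_l$ are meromorphic with poles on the boundary, and the $\Lambda_{lj}$ are constant matrices. For some $M$, the matrices $(w_1\cdots w_r)^MH^{\pm1}$ are $C^\infty$ in polar coordinates up to the boundary.

**(B) Rectilinearization** (Hironaka; see [17]). Let finitely many real subanalytic functions be given on an open subanalytic set $U\subset\mathbb R^s$. Up to a null set, $U$ is covered by the images of finitely many subanalytic local diffeomorphisms $\Phi:\square\to U$ such that the Jacobian of $\Phi$, and each given function composed with $\Phi$, is either zero or $z^k$ times a unit, $k\in\mathbb Z^s$.

**(C) Oscillatory integrals** ([9], stability and preparation theorems). There are algebras $\mathcal C^{\exp}$ which contain $g$ and $e^{ig}$ for all real subanalytic $g$, and which are closed under subanalytic substitutions and parametric integration. Near $+\infty$, a member of $\mathcal C^{\exp}(\mathbb R)$ is an integrable function plus a finite linear combination of functions

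$$y^r(\ln y)^k\exp\{iR(y^{1/d})\}, \tag{5}$$

where $r\in\mathbb Q$, $k\ge0$ and $d\ge1$ are integers, and $R$ is a real polynomial with $R(0)=0$.

**(D) Hardy fields.** A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements has a limit in $[-\infty,\infty]$. The germs definable from subanalytic functions and $\exp$ form a Hardy field $\mathcal H_0$ [18]. Let $\mathcal H\supset\mathcal H_0$ be a maximal Hardy field. By [19], every solution of a monic homogeneous linear differential equation over $\mathcal H[i]$ is a finite sum $\sum g_le^{i\psi_l}$, where $g_l\in\mathcal H[i]$, $\psi_l\in\mathcal H$, and the differences $\psi_l-\psi_{l'}$, $l\ne l'$, are unbounded.

**Lemma 1.** *Elementary densities are holonomic. If $p$ is holonomic, there is an algebraic hypersurface such that, on each component of its complement, $f$ is real analytic and is either zero or the first entry of a vector $Y$ of derivatives of $f$ that solves a system as in (A).*

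**Proof.** Let $p$ be elementary. Off a hypersurface, the real and imaginary parts of the functions $A,Q$ are real analytic and satisfy squarefree polynomial equations. They generate a finite-dimensional algebra over $\mathbb C(x)$, which is closed under differentiation. Hence $p$ is an entry of a vector $W$ such that

$$\partial_jW=G^{-1}P_jW\quad\text{on }\{G\ne0\},$$

where $G\ge0$ is a polynomial and the $P_j$ are polynomial matrices. By the Łojasiewicz inequality and $\operatorname{Re}Q\ge0$, we have $W=O(G^{-M})$ on bounded sets.

We use the device of [13]. Fix $N$. For large $\lambda$ the function $G^\lambda p$ is of class $C^N$. The functions $x^\alpha\partial^\beta(G^\lambda p)$, $|\alpha|+|\beta|\le N$, are combinations of the entries of $G^{\lambda-N}W$ with polynomial coefficients of degree $O(N)$. So they span a space of dimension at most $CN^s$. Pair these distributions with test functions. The minors of size greater than $CN^s$ vanish for large $\lambda$, are holomorphic for $\operatorname{Re}\lambda>0$, and are continuous as $\lambda\downarrow0$. They therefore vanish at $\lambda=0$, and $p$ is holonomic.

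Now let $p$ be holonomic. For fixed $j$, the distributions $t^\beta\partial_j^kf$, $|\beta|+k\le N$, lie in a space of dimension $O(N^s)$, while their number is of order $N^{s+1}$. Thus $f$ satisfies, in each variable, a linear differential equation with polynomial coefficients. Off the zeros of the leading coefficients, finitely many derivatives of $f$ form a vector solving a first order system in every variable. So $f$ is real analytic there, and its derivatives span a finite-dimensional space over $\mathbb C(t)$.

On a component where $f\not\equiv0$, choose a basis $Y$ of this space among the derivatives, beginning with $f$. Then $dY=\Omega Y$ with rational $\Omega$. The curvature annihilates $Y$, whose entries are independent over $\mathbb C(t)$, so the system is integrable. Finally, add the poles of these systems to the hypersurface. ∎

In the following lemmas $p\in L_2$ is holonomic. A *dyadic box* is a set $\prod_j(2^{-k_j-1},2^{-k_j})\subset\square$.

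**Lemma 2.** *There are finitely many subanalytic charts $\Phi:\square\to\mathbb R^s$, each mapping into one of the components of Lemma 1, such that for every Borel function $\psi\ge0$ with $\psi(0)=0$*

$$\int\psi(|f|)\,dt=\sum_\Phi\int_\square\psi(|F|)\,d\nu,\qquad F=f\circ\Phi,\quad d\nu=J(z)z^{-\mu}\frac{dz}z. \tag{6}$$

*Here $\mu\in\mathbb Z^s$, and $J\asymp1$ is subanalytic. For each chart there is $m\in\mathbb Z_{\ge0}^s$ such that:*

*(i) $F$ is a finite sum of functions $e^{i\theta}z^\alpha(\ln z)^\beta g$, with $\alpha\in\mathbb C^s$, $\beta\in\mathbb Z^s_{\ge0}$ and $g\in C^\infty(\overline\square)$. The phases $\theta$ are real, and $[z]^M\theta$ is analytic. The difference of two phases is analytic or is $z^{-k}$ times a unit, with $k\in\mathbb Z^s_{\ge0}$.*

*(ii) $\ln|F|\le C-C^{-1}z^{-m}+C|\ln z|$.*

*(iii) For every $\eta>0$ there is $C_\eta$ such that, in each dyadic box outside a subset of relative measure at most $\eta$,*

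$$\ln|F|\ge-C_\eta-Cz^{-m}-C|\ln z|.$$

**Proof.** Take a component where $f\not\equiv0$ and apply (A). By compactness, finitely many of the polysectors, slightly shrunk, cover the Zariski open set. Their traces on $\mathbb R^s$, their polar coordinates and the functions $\varphi_l$ are subanalytic. Divide the component, up to a null set, into connected open subanalytic cells, each lying in one polysector. On a cell, $Y$ is the matrix (4) applied to a constant nonzero vector. We retain only those $l$ for which the corresponding block of this vector is nonzero.

Consider the real and imaginary parts of the $\varphi_l$ and of their differences. Subdivide so that each of these has modulus at most $1$ throughout a cell, or at least $1$ throughout. Apply (B) to them, to the coordinates of the polysector, and to the $t_j$. Each of these real and imaginary parts then has constant sign, and is analytic or is $z^{-k}$ times a unit with $k\ge0$. The number of preimages of a point under all the charts is bounded and subanalytic. Dividing the Jacobians by this number gives (6).

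By (4), $F=\sum e^{\varphi_l}A_l$, where each $A_l$ is a finite sum of functions $z^\alpha(\ln z)^\beta g$. Let $\Theta$ be the largest of the functions $\operatorname{Re}\varphi_l$. The bound on $H^{-1}$ gives $\|Y\|\ge C^{-1}[z]^Me^\Theta$. By the chain rule there is therefore an $r$ such that

$$\max_{|k|\le r}|\partial^kF|\ge C^{-1}[z]^Me^\Theta,\qquad \max_{|k|\le r+1}|\partial^kF|\le C[z]^{-M}e^\Theta. \tag{7}$$

Cut a dyadic box into equal cubes whose side $h$ is comparable to a small multiple of a high power of $[z]$. On each cube $\Theta$ varies by $O(1)$. By (7), some directional derivative of $\operatorname{Re}F$ or $\operatorname{Im}F$, of an order $k\le r$, has modulus at least $B\asymp[z]^Me^\Theta$ on the whole cube. If $k=0$ this is the required bound. If $k\ge1$, we use the standard fact that $|u^{(k)}|\ge B$ on an interval implies

$$\operatorname{mes}\{|u|\le\delta\}\le C(\delta/B)^{1/k}.$$

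Applying it on parallel lines with $\delta=B(\eta h/C)^k$, we find

$$|F|\ge C_\eta^{-1}[z]^Me^\Theta$$

outside a fraction $\eta$ of the box.

Since $|F|\le1$, the function $\Theta$ cannot be $z^{-k}$ times a positive unit with $k\ge0$, $k\ne0$. So either $\Theta$ is bounded, and we put $m=0$, or $-\Theta$ is $z^{-m}$ times a positive unit. This proves (ii) and (iii). It also shows that every $e^{\operatorname{Re}\varphi_l}$ belongs to $C^\infty(\overline\square)$, which gives (i) with the phases $\operatorname{Im}\varphi_l$. ∎

The summands in (i) may cancel, so we look for a better representation. Let $I\subset\{1,\dots,s\}$. Two phases are *$I$-equivalent* if their difference has no pole in the variables $z_I=(z_j)_{j\in I}$. A *term of type $I$* is a function

$$T=e^{i\theta}z_I^\alpha(\ln z_I)^\beta g,$$

where $g\in C^\infty(\overline\square)$ is flat (vanishes with all derivatives) on every face $z_j=0$ with $j\notin I$. A finite family of terms is *reduced* if $g|_{z_I=0}\not\equiv0$ for each term, and no two terms of the same type $I$ have equal $\alpha$, equal $\beta$ and $I$-equivalent phases.

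**Lemma 3.** *$F$ is the sum of a reduced family.*

**Proof.** Initially all terms have type $\{1,\dots,s\}$. We treat the types in order of decreasing size.

If $\theta$ and $\theta'$ are $I$-equivalent, multiplication by $e^{i(\theta-\theta')}$ preserves the class of amplitudes $g$ of type $I$. We can therefore merge the terms of type $I$ that have equivalent phases, equal $\beta$, and exponents $\alpha$ congruent modulo $\mathbb Z^I$. For $I=\emptyset$ this leaves one term, which is omitted if it is zero.

For $I\ne\emptyset$, expand each merged amplitude in its Taylor series $\sum z_I^\gamma g_\gamma$. The set of $\gamma$ with $g_\gamma\not\equiv0$ has a finite set $\Gamma$ of minimal elements. Borel's lemma gives

$$g=\sum_{\gamma\in\Gamma}z_I^\gamma h_\gamma+g^*,\qquad h_\gamma|_{z_I=0}=g_\gamma,$$

where $g^*$ is flat on $z_I=0$. Borel's construction uses cut-offs in $z_I$ only, so it preserves flatness on the faces outside $I$. The $h_\gamma$ yield a reduced family of type $I$.

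Write $1=\sum_{j\in I}\chi_j(z_I)$, where $\chi_j$ is homogeneous of degree zero, smooth off the origin, and zero in a conic neighbourhood of $z_j=0$. Then $\chi_jg^*$ is smooth and flat on $z_j=0$. It absorbs the factor $z_j^{\alpha_j}(\ln z_j)^{\beta_j}$ and gives a term of type $I\setminus\{j\}$, to be treated later. ∎

An *oscillating sum* is a finite sum

$$P(\tau)=\sum_\kappa B_\kappa\exp\{i\vartheta_\kappa(\tau)+i\lambda_\kappa\tau\},$$

where each $\vartheta_\kappa$ is a real linear combination of functions $e^{r\tau}$ with $r>0$, the $\lambda_\kappa$ are real, and the pairs $(\vartheta_\kappa,\lambda_\kappa)$ are distinct. Integrating the cross terms by parts shows that

$$\lim_{R\to\infty}\frac1R\int_0^R|P|^2d\tau=\sum_\kappa|B_\kappa|^2. \tag{8}$$

**Lemma 4.** *Consider a nonempty reduced family whose types all contain a set $K\ne\emptyset$. Suppose that $v=\operatorname{Re}\alpha_K$ and $d=|\beta_K|$ are the same for all its terms. Fix the variables $z'$ outside $K$, and put $z_j=e^{-\sigma_j\tau}$ for $j\in K$, where $\sigma\in(0,\infty)^K$ avoids certain finitely many hyperplanes through the origin. Then*

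$$\sum T=e^{-(\sigma,v)\tau}\tau^d\,(P(\tau)+o(1)),\qquad\tau\to\infty, \tag{9}$$

*with an oscillating sum $P$. It is nonzero on a nonempty open set of $(\sigma,z')$ that is invariant under scaling of $\sigma$. If all $\alpha_K$ are real, then all $\lambda_\kappa$ are zero.*

**Proof.** Put terms in the same class $\kappa$ when they have equal $\alpha_K$ and $K$-equivalent phases. Choose a phase $\theta_\kappa$ in each class. Its Laurent expansion shows that $\theta_\kappa=\vartheta_\kappa(\tau)+\text{const}+o(1)$ on the curve. Put $\lambda_\kappa=-(\sigma,\operatorname{Im}\alpha_K)$. Inequivalent phases have an unbounded difference on the curve. Hence the pairs $(\vartheta_\kappa,\lambda_\kappa)$ are distinct for $\sigma$ outside finitely many hyperplanes. This gives (9), with

$$|B_\kappa|=\Big|\sum_{\beta_K}\sigma^{\beta_K}G_{\kappa,\beta_K}(z')\Big|.$$

Here $G_{\kappa,\beta_K}$ is the sum, over the terms of class $\kappa$ with the given $\beta_K$, of

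$$\big(e^{i(\theta-\theta_\kappa)}g\big)\big|_{z_K=0}\ \prod_{j\in I\setminus K}z_j^{\alpha_j}(\ln z_j)^{\beta_j}.$$

A unit remains a unit on $z_K=0$. So $G_{\kappa,\beta_K}$ is the sum of a reduced family in the variables $z'$, with phases as in Lemma 2(i). It remains to show that the sum of a nonempty reduced family is never identically zero.

This is clear if the only type is $\emptyset$. Otherwise choose a type $I$ that is maximal under inclusion, and use curves $z_I=e^{-\sigma\tau}$. Terms of other types are flat in some $z_j$ with $j\in I$, so they decrease faster than every exponential. Restrict $\sigma$ to an open cone on which a single vector $\operatorname{Re}\alpha$ minimizes $(\sigma,\operatorname{Re}\alpha)$ over the terms of type $I$. Among the minimizing terms take those with the largest $|\beta|$. For them (9) holds with $K=I$, and each $G_{\kappa,\beta}$ consists of one nonzero summand. Thus $P\ne0$ on some curve. All the other terms are of smaller order, so by (8) the sum is not zero. ∎

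We now fix a reduced representation of $F$ on each chart.

**Lemma 5.** *For every term, of type $I$, and every $j\in I$,*

$$\operatorname{Re}\alpha_j\ge0,\qquad 2\operatorname{Re}\alpha_j>\mu_j.$$

*If $p$ is elementary, then $\alpha_j$ is rational.*

**Proof.** Among the terms whose type contains $j$, take those with the least value $v$ of $\operatorname{Re}\alpha_j$, and then those with the largest value $d$ of $\beta_j$. Apply Lemma 4 with $K=\{j\}$ and $z_j=e^{-\tau}$. For an open set of $z'$ we get $F=e^{-v\tau}\tau^d(P+o(1))$ with $P\ne0$. By (8), the bound $|F|\le1$ forces $v\ge0$, and $F\in L_2(\nu)$ forces $2v>\mu_j$.

Let $p$ be elementary. The function $e^{-|y|}$ is the Fourier transform of the Cauchy density, so it belongs to $\mathcal C^{\exp}$. By (C), so do the functions $e^{-Q}$, $p$ and $f$.

Suppose that some terms have $\alpha_j\notin\mathbb Q$, and let $F^*$ be their sum. By Lemma 4 we can fix $z'$ so that the leading part of $F^*$ as $z_j\to0$ is nonzero. Put $y=1/z_j$ and take $N$ large. By Taylor's formula, $y^NF^*$ is an integrable function plus a combination of functions (5) with $r\in\mathbb C\setminus\mathbb Q$. One of these has $\operatorname{Re}r>0$ and a nonzero coefficient.

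On the other hand, apply (C) to $y^NF$ and Taylor's formula to $y^N(F-F^*)$. This represents $y^NF^*$ in the same way with rational $r$. The difference of the two combinations is integrable. But with $y=e^\tau$ it equals $e^{\rho\tau}\tau^k(P+o(1))$, where $\rho>0$ and $P$ is a nonzero oscillating sum. Since $P$ is bounded, this contradicts (8). ∎

Put

$$\Psi(u)=\frac{u^2}{1+u^2},\qquad L=\ln\frac1\varepsilon,\qquad V_F(\varepsilon)=\int_\square\Psi(|F|/\varepsilon)\,d\nu.$$

We call a chart *algebraic* if the type of some term contains an index $j$ with $\mu_j>0$, and *exponential* otherwise.

**Lemma 6.** *On an algebraic chart $V_F(\varepsilon)\asymp\varepsilon^{-q}L^b$ as $\varepsilon\to0$, where $0<q<2$ and $b\ge0$. If $p$ is elementary, then $q$ and $b$ are rational, and $\varepsilon^qL^{-b}V_F(\varepsilon)$ converges.*

**Proof.** Let $q$ be the maximum of $\mu_j/\operatorname{Re}\alpha_j$ over all terms and all $j\in I$ with $\mu_j>0$. By Lemma 5, $0<q<2$. Moreover $q\operatorname{Re}\alpha_j\ge\mu_j$ for all $j\in I$, and equality requires $\mu_j>0$.

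For a term $T$ let $K=K(T)$ be the set of indices with equality. If $K\ne\emptyset$, put

$$d=|\beta_K|,\qquad b(T)=|K|-1+qd.$$

Let $b$ be the largest $b(T)$, and call $T$ *principal* if $b(T)=b$. For elementary $p$, Lemma 5 shows that $q$ and $b$ are rational.

*Single terms.* Let $z'$ denote the variables outside $K$. For a small $\eta>0$,

$$|T|\le Cz_K^{\mu_K/q}(1+|\ln z_K|)^d\,w(z'),\qquad w=\prod_{j\notin K}z_j^{(\mu_j+\eta)/q}.$$

If $K=\emptyset$, then $T\in L_q(\nu)$, and $V_T=o(\varepsilon^{-q})$ by dominated convergence.

Otherwise put $z_K=e^{-\sigma\tau}$, where $\sigma$ ranges over the simplex $(\sigma,\mu_K)=q$. Then

$$d\nu=J\,e^{q\tau}\tau^{|K|-1}d\tau\,d\sigma\,z'^{-\mu'}\frac{dz'}{z'},$$

where $d\sigma$ is a multiple of Lebesgue measure on the simplex (a point mass if $|K|=1$). For all $A>0$,

$$\int_0^\infty\Psi\big(Ae^{-\tau}(1+\tau)^d\big)e^{q\tau}\tau^{|K|-1}d\tau\le CA^q(1+\ln^+A)^{b(T)}.$$

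To see this, use $\Psi(u)\le\min(1,u^2)$ and, for $A>1$, split the integral at $\ln A+d\ln(1+\ln A)$. Hence, for $L\ge1$, the integral over $\tau$ in $V_T$ is at most

$$C\varepsilon^{-q}L^{b(T)}\,w^q(1+|\ln w|)^{b(T)}. \tag{10}$$

This is integrable in $(\sigma,z')$. So principal terms contribute $O(\varepsilon^{-q}L^b)$ and the others contribute $o(\varepsilon^{-q}L^b)$.

*Separation of the sets $K$.* The sets

$$E_K=\{z:\ z_j<\delta\text{ exactly for }j\in K\}$$

partition the cube. Let $T$ be principal. Outside $E_{K(T)}$, either some coordinate of $z'$ is less than $\delta$, or $\tau\le\ln(1/\delta)/\min\sigma_j$. By (10) and dominated convergence,

$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\ \varepsilon^qL^{-b}\int_{\square\setminus E_{K(T)}}\Psi(|T|/\varepsilon)\,d\nu=0.$$

Let $F_K$ be the sum of the principal terms with $K(T)=K$. The function $\sqrt\Psi$ is increasing and subadditive. Minkowski's inequality on each set of the partition therefore gives

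$$V_F=\sum_KV_{F_K}+o(\varepsilon^{-q}L^b). \tag{11}$$

*The limit along a curve.* Take a $K$ that occurs among the principal terms. By Lemma 4, $F_K=e^{-\tau}\tau^d(P(\tau)+o(1))$ on almost every curve. By (D), $J$ has a limit $J_\infty>0$ on the curve. Put $\tau=\tau_0+u$ with $\tau_0=L+d\ln L$. The integral over $\tau$ in $V_{F_K}$, divided by $\varepsilon^{-q}L^b$, becomes

$$J_\infty\int_{-\infty}^\infty\Psi\big(e^{-u}|P(\tau_0+u)|\big)e^{qu}du+o(1). \tag{12}$$

The tails in $u$ are uniformly small because $0<q<2$.

An integer combination of the $\vartheta_\kappa$ either vanishes identically or has a derivative that is eventually monotone and tends to $\pm\infty$. Let $G$ be the closed subgroup of the torus defined by the combinations that vanish. By Weyl's criterion, as $\tau_0\to\infty$ the vector $(e^{i\vartheta_\kappa(\tau_0+u)})_\kappa$ becomes uniformly distributed in $G$ on every fixed interval of $u$. So the integral in (12) is $R(\xi)+o(1)$, where $\xi_\kappa=e^{i\lambda_\kappa\tau_0}$ and

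$$R(\xi)=\int_{-\infty}^\infty\int_G\Psi\Big(e^{-u}\Big|\sum_\kappa B_\kappa\xi_\kappa g_\kappa e^{i\lambda_\kappa u}\Big|\Big)dg\;e^{qu}du.$$

The functions $g_\kappa e^{i\lambda_\kappa u}$ are distinct characters of $G\times\mathbb R$. If $P\ne0$, the continuous function $R$ is therefore positive on the whole torus. By Lemma 4 this happens for a set of curves of positive measure. Fatou's lemma, (10) and (11) now give the two-sided bound.

If $p$ is elementary, then all $\lambda_\kappa=0$, so (12) converges. Dominated convergence finishes the proof. ∎

**Lemma 7.** *Let $y$ solve a monic homogeneous linear differential equation over $\mathcal H_0[i]$, and put*

$$\chi=\liminf_{\tau\to\infty}\big(-\tau^{-1}\ln|y(\tau)|\big).$$

*Then $-\tau^{-1}\ln|y(\tau)|\to\chi$ in density. That is, the set of $\tau\le R$ on which this function lies outside a given neighbourhood of $\chi$ has measure $o(R)$.*

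**Proof.** We may assume $y\ne0$. Write $y=\sum e_l$, with $e_l=g_le^{i\psi_l}\ne0$ as in (D), and put $g=\max|g_l|$. The function $\tau^{-1}\ln g$ has a limit, and $|y|\le Cg$. So it suffices to prove that, for every $\eta>0$,

$$|y|\ge ge^{-\eta\tau}\quad\text{outside a set of density zero.}$$

We use induction on the number of summands, the case of one summand being trivial. After division we may assume that the largest summand is $1$. Put $\lambda_l=e_l'/e_l\in\mathcal H[i]$. The arguments of the $g_l$ converge, while the differences of the $\psi_l$ are unbounded. Hence $\lambda_l-\lambda_{l'}$ is not integrable for $l\ne l'$, and its modulus eventually exceeds $\tau^{-2}$.

Let $\lambda$ be the $\lambda_l$ of largest modulus. The sum $y'-\lambda y=\sum(\lambda_l-\lambda)e_l$ has fewer summands, and one of them is $-\lambda$. By induction,

$$|y'-\lambda y|\ge|\lambda|e^{-\eta\tau} \tag{13}$$

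outside a set of density zero.

Put $r=1+|\lambda|$, so that $|\lambda|\ge r/(2\tau^2)$. Every $h\in\mathcal H$ satisfies $h'=o(1+h^2)$. Consequently $|r'|\le r^2$ and $|y''|\le Cr^2$ for large $\tau$.

Consider a large $\tau$ at which (13) holds and $|y|\le e^{-4\eta\tau}$. At this point $|y'|\ge re^{-\eta\tau}/(4\tau^2)$. On the interval of length $e^{-2\eta\tau}/r$ centred there, $y'$ changes by $o(|y'|)$. So the inequality $|y|\le e^{-4\eta\tau}$ holds on at most a fraction $C\tau^2e^{-\eta\tau}$ of this interval. Covering all such points by these intervals with bounded overlap, we see that they form a set of density zero. Since $\eta$ is arbitrary, the induction is complete. ∎

**Lemma 8.** *On an exponential chart $V_F(\varepsilon)\sim CL^b(\ln L)^c$, where $C>0$, $b\ge0$ is rational and $c\ge0$ is an integer.*

**Proof.** Put $N(L)=\nu\{|F|>e^{-L}\}$. This vanishes for $L\le0$, and

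$$V_F(\varepsilon)=\int_{-\infty}^\infty N(L-u)\,d\Psi(e^u). \tag{14}$$

The probability measure $d\Psi(e^u)$ has exponential tails. It is therefore enough to prove the assertion for $N(L)$.

*The order.* If $\mu_j>0$, all terms are flat in $z_j$, and Lemma 2(iii) forces $m_j>0$. Let $\rho$ be the least nonnegative number such that $\rho m_j\ge\mu_j$ for all $j$. Split the indices with equality into

$$K=\{j:\ m_j>0,\ \mu_j=\rho m_j\},\qquad Z=\{j:\ m_j=\mu_j=0\},$$

and let $z'$ denote the remaining variables. These include every $z_j$ with $\mu_j<0$. Put

$$b=\rho+|Z|,\qquad c=\begin{cases}|K|-1,&\rho>0,\\ |K|,&\rho=0.\end{cases}$$

By Lemma 5, for some $\delta>0$,

$$|F|\le C\prod_{\mu_j\ge0}z_j^\delta\prod_{\mu_j<0}z_j^{-1}.$$

Take logarithms and form a convex combination with Lemma 2(ii), giving the latter a small weight. For $L\ge2$ it follows that $\{|F|>e^{-L}\}$ is contained in

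$$S^+=\{z^{-m}+|\ln z_Z|\le CL(1+|\ln z'|)\}.$$

By Lemma 2(iii), for each $\eta>0$ and all large $L$, the same set contains all but a fraction $\eta$ of each dyadic box that meets

$$S^-=\{z^{-m}+|\ln z|\le L/C\}.$$

Integration in the variables $\ln z_j$ shows that $\nu(S^\pm)\asymp L^b(\ln L)^c$. More precisely, the section of $S^+$ at $z'$ has measure at most

$$CL^b(\ln L)^c\,z'^{\rho m'}(1+|\ln z'|)^C, \tag{15}$$

and this is integrable against $z'^{-\mu'}dz'/z'$. Hence $N(L)\asymp L^b(\ln L)^c$. It remains to prove that the ratio converges.

*The case $b=0$.* Here $Z=\emptyset$ and $\rho=0$. Put $z_K=L^{-\gamma}$. The indicators of both $S^+$ and $S^-$ tend almost everywhere to the indicator of $(\gamma,m_K)<1$, and $J$ converges by (D). By (15), the quantities $(\ln L)^{-c}\nu(S^\pm)$ have a common limit. Since $\eta$ is arbitrary, $(\ln L)^{-c}N(L)$ has the same limit.

*The case $b>0$.* We use the curves

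$$z_K=\tau^{-\gamma},\qquad z_Z=e^{-\sigma\tau},\qquad z'=\text{const},\qquad\tau>1,$$

with positive vectors $\gamma,\sigma$. We normalize them by $(\gamma,m_K)=1$ if $\rho>0$, and by $\sum\sigma_j=1$ if $\rho=0$. In either case

$$d\nu=J\,\tau^{b-1}(\ln\tau)^c\,d\tau\,d\varpi(\gamma,\sigma,z'),$$

where $d\varpi$ is a constant multiple of $d\gamma\,d\sigma\,z'^{-\mu'}dz'/z'$.

Fix $\eta>0$. Remove from $S^+$ the points where a coordinate of $z'$ is less than $\delta_1$, and then the points not lying on a curve at a time $\tau\ge\delta_2L$. The first removal is controlled by (15). The second has measure $O(\delta_2^\rho L^b\ln^cL)$ if $\rho>0$, and $O(\delta_2^{|Z|}L^b\ln^cL)$ if $\rho=0$. Thus, for suitable $\delta_1,\delta_2$, we remove at most $\eta L^b(\ln L)^c$. On the rest of $S^+$ we have $\tau\le C_1L$, and $(\gamma,\sigma,z')$ lies in a fixed set $\Pi$ of finite $\varpi$-measure.

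Each curve is definable from subanalytic functions and $\exp$. Along it, $Y$ satisfies a linear system over $\mathcal H_0[i]$, so its entry $F$ satisfies a scalar equation over that field. By Lemma 7, $-\tau^{-1}\ln|F|$ converges in density to some $\chi\in[0,\infty]$. Therefore

$$\frac1{L^b(\ln L)^c}\int_1^{C_1L}\mathbf 1\{|F|>e^{-L}\}\,J\tau^{b-1}(\ln\tau)^c\,d\tau\ \longrightarrow\ \frac{J_\infty}b\min(C_1,1/\chi)^b.$$

The left side is uniformly bounded, so we may integrate over $\Pi$. Thus $N(L)/(L^b\ln^cL)$ is eventually within $\eta$ of a convergent function. This holds for every $\eta$, so it converges. ∎

**Proof of Theorems 1 and 2.** By Lemma 1, $p$ is holonomic in both theorems. Put $\varepsilon=(n-1)^{-1/2}$ and $V(\varepsilon)=\int\Psi(|f|/\varepsilon)\,dt$. By (2),

$$(2\pi)^s(n-1)I_n^*=\int\Psi(|f|/\varepsilon)(1-|f|^2)\,dt=V(\varepsilon)+O(1). \tag{16}$$

By (6) and Lemmas 6 and 8, $V$ is a finite sum of positive functions of orders $\varepsilon^{-q}L^b(\ln L)^c$. Here $c=0$ on algebraic charts and $q=0$ on exponential charts. Take the lexicographically largest triple $(q,b,c)$. Then $V$ has the corresponding order. The ratio converges if $p$ is elementary. It also converges if $q=0$, because then all charts are exponential.

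If $V\to\infty$, both theorems follow from (16), with $a=1-q/2$. If $V$ is bounded, then $\{f\ne0\}$ has finite measure and

$$nI_n^*\to(2\pi)^{-s}\int_{f\ne0}(1-|f|^2)\,dt>0. \tag{17}$$

In that case the theorems hold with $a=1$ and $b=c=0$. ∎

We next return to the setting of [5] and show that, for semialgebraic densities, the exponential bound alone is sufficient. For unit vectors $\omega$ put

$$\chi(\omega)=\liminf_{\tau\to\infty}\frac{-\ln|f(\tau\omega)|}\tau,\qquad C_p=\frac1{s(4\pi)^s}\int_{S^{s-1}}\frac{d\omega}{\chi(\omega)^s}\in[0,\infty].$$

**Theorem 3.** *Let $p\in L_2(\mathbb R^s)$ be a holonomic density. Then*

$$\liminf_{n\to\infty}\frac n{\ln^sn}\,I_n^*\ge C_p.$$

*If $|f(t)|\le Ae^{-\delta|t|}$ for some $A,\delta>0$, the limit exists and equals $C_p<\infty$. If $p$ is semialgebraic, then $C_p>0$.*

**Proof.** Almost every ray eventually avoids the hypersurface of Lemma 1. Lemma 7 then applies to $f(\tau\omega)$ and gives

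$$L^{-s}\int_0^\infty\mathbf 1\{|f(\tau\omega)|>e^{-L}\}\,\tau^{s-1}d\tau\to\frac1{s\chi(\omega)^s}.$$

Integrate over $\omega$, using Fatou's lemma in general and bounded convergence under the exponential bound. The first two assertions follow from (16) and the analogue of (14) for $f$, since $L\sim\frac12\ln n$.

Let $p$ be semialgebraic and suppose that $\chi(\omega)=\infty$. Then the distribution function $D(y)$ of $(\omega,X_1)$ is entire. By [20], parametric volumes of subanalytic sets are polynomials in subanalytic functions and their logarithms. For large $y$, $D$ is therefore a polynomial in $\ln y$ whose coefficients are convergent Puiseux series in $1/y$. Continuing this identity around infinity, we see that $D$ has polynomial growth in $\mathbb C$. So $D$ is a polynomial, which is impossible. Hence $\chi$ is everywhere finite and $C_p>0$. ∎

For the two Cauchy densities of [5] we have $\chi=|\omega_1|+|\omega_2|$ and $\chi=1$. This recovers the constants $1/(8\pi^2)$ and $1/(16\pi)$.

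## 3. ASYMPTOTIC BEHAVIOUR OF $I_n$

We say that $\hat p_n$ is of *cut-off type* if $k_n$ is the indicator of $\{|f|^2\ge1/n\}$. Like the optimal kernel, this kernel depends on $p$. For $s=1$ and $|f|$ decreasing on $(0,\infty)$ it is a Fourier integral kernel, as studied in [3].

**Theorem 4.** *Let $p\in L_2(\mathbb R^s)$ be an elementary density, and let $a$ be as in Theorem 1. For the estimator of cut-off type,*

$$\lim_{n\to\infty}\frac{I_n}{I_n^*}=\frac{\sin\pi a}{\pi a(1-a)}\le\frac4\pi,$$

*where the fraction is read as $1$ for $a=1$. Moreover, for $r>0$, we have $f\in L_r$ if and only if $r>2(1-a)$.*

**Proof.** Put $U(u)=\operatorname{mes}\{|f|^2\ge1/u\}$. If $U$ is bounded, then $a=1$ and $f\in L_r$ for all $r>0$. By (1) and dominated convergence, $nI_n$ has the limit (17).

Let $U$ be unbounded. By (16),

$$\int\frac{dU(u)}{n-1+u}\sim(2\pi)^sI_n^*.$$

By Theorem 1 the right side varies regularly with index $-a$. Karamata's Tauberian theorem for the Stieltjes transform ([21], Theorem 1.7.4) gives

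$$U(n)\sim\frac{(2\pi)^s\,nI_n^*}{\Gamma(a)\Gamma(2-a)}. \tag{18}$$

Since $b,c\ge0$, this proves the statement on $L_r$. By (1) and integration by parts,

$$(2\pi)^sI_n=\int_n^\infty\frac{U(u)}{u^2}\,du+O\Big(\frac1n\Big)\sim\frac{U(n)}{an}.$$

The limit follows from (18) and the reflection formula for $\Gamma$. ∎

## 4. EXAMPLES

The first three examples show that each factor in (3) is needed already for $s=2$. The fourth shows that convergence can fail in Theorem 2. We write $N(L)=\operatorname{mes}\{|f|>e^{-L}\}$.

**Example 1.** For the uniform density on $[-1,1]^2$ we have $f=\sin t_1\sin t_2/(t_1t_2)$. On $t_1,t_2>1$ take $z_j=1/t_j$, so that $q=b=1$ in Lemma 6. For $\sigma_1\ne\sigma_2$ the two sines become independent in (12), and each has mean modulus $2/\pi$. The strips $|t_j|\le1$ contribute $O(\varepsilon^{-1})$. Thus $V\sim4\cdot\frac\pi2\cdot(\frac2\pi)^2\varepsilon^{-1}L$, and

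$$I_n^*\sim\frac1{\pi^3}\,\frac{\ln n}{\sqrt n}.$$

**Example 2.** Consider the semialgebraic density

$$p(x)=\frac1{\pi^2(1+|x_1|)(1+|x_2|)(1+|x_1x_2|)}.$$

It is the mixture of products of Cauchy densities with scales $v$ and $1/v$, where $v>0$ has density $2/(\pi(1+v^2))$. With $|t_1|=re^{-y}$ and $|t_2|=re^y$, this gives

$$f(t)=\frac1\pi\int_{-\infty}^\infty\frac{e^{-2r\cosh u}}{\cosh(y+u)}\,du.$$

Hence $f\asymp r^{-1/2}e^{-2r-|y|}$ for $r\ge1$, and $f\le Cr^{-1}e^{-|y|}$ for $r\le1$. In each quadrant $dt=2r\,dr\,dy$, so $N(L)\sim\frac23L^3$. Therefore

$$I_n^*\sim\frac1{48\pi^2}\,\frac{\ln^3n}n,$$

although $p$ is not differentiable on the axes.

**Example 3.** Consider the density with normal conditional distributions

$$p(x)=\text{const}\cdot\exp(-x_1^2-x_2^2-x_1^2x_2^2).$$

By symmetry we may take $0\le t_1\le t_2$. Integrating over $x_2$ and rotating the contour, we get

$$f(t)=\text{const}\cdot\operatorname{Re}\int_{\arg x=\pi/6}\exp\Big(-x^2-\frac{t_2^2}{4(1+x^2)}+it_1x\Big)\frac{dx}{\sqrt{1+x^2}}.$$

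Put $\Lambda=(t_1t_2)^{2/3}$. Bounding the integrand gives $-\ln|f|\ge C^{-1}(t_2+\Lambda)-C$. On the scale $L^{3/2}\ln L$, only the region $\Lambda\asymp L$, $t_2=o(L)$ can therefore contribute to $N(L)$.

In this region the substitution $x=(t_2^2/t_1)^{1/3}u$ turns the exponent into $\Lambda\,(iu-1/(4u^2)+o(1))$. On the ray, the real part of $iu-1/(4u^2)$ has its only maximum $-\kappa$, $\kappa=3\cdot2^{-7/3}$, at the nondegenerate saddle point $|u|=2^{-1/3}$. The saddle point method gives

$$f=e^{-(\kappa+o(1))\Lambda}(\cos\phi+o(1)),\qquad \partial\phi/\partial t_1\asymp\Lambda/t_1.$$

So the zeros of the cosine do not affect the leading term of $N(L)$. Integrating $(L/\kappa)^{3/2}/t_2$ over $L^{3/4}<t_2<L$ in each of the eight octants yields $N(L)\sim2(L/\kappa)^{3/2}\ln L$. Hence

$$I_n^*\sim\frac2{3\sqrt3\,\pi^2}\,\frac{(\ln n)^{3/2}\ln\ln n}n.$$

**Example 4.** Let $s=1$ and $p(x)=\text{const}\cdot e^{-x}(1+\delta\cos\ln x)$ for $x>0$, with a small $\delta>0$. This density is holonomic, because $x_+^\lambda e^{-x}$ is annihilated by $x\partial+x-\lambda$ for $\lambda=0,\pm i$. The transform of $x_+^\lambda e^{-x}$ is $\Gamma(1+\lambda)(1-it)^{-1-\lambda}$. Thus, as $t\to\infty$,

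$$|f(t)|\sim Ct^{-1}P(\ln t),\qquad P(u)=\big|1+\delta(B_1e^{iu}+B_2e^{-iu})\big|,\quad|B_1|\ne|B_2|.$$

For small $\delta$ the periodic function $P$ is not constant, while $t^{-1}P(\ln t)$ is decreasing. It follows that $e^{-L}N(L)$ stays between positive constants and has no limit. Therefore $I_n^*\asymp n^{-1/2}$. By the Tauberian implication used for (18), $\sqrt n\,I_n^*$ does not converge.
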